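# ADAPTIVE CONTROL OF CONSTRAINED MARKOV CHAINS ON A COUNTABLE STATE SPACE: A SOLVABILITY CRITERION UNDER RETURN CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An average cost is to be minimized under finitely many average-cost constraints, for a Markov chain with unknown transition probabilities. Altman and Shwartz solved this problem for finite irreducible chains, assuming strict feasibility and a unique optimal solution. We allow a countable state space, finite action sets, known nonnegative costs which may be unbounded, and an arbitrary class of feasible models. Each model must satisfy two conditions on returns to the initial state under a known reference policy. No uniformity over the class is required.

We prove that one policy is optimal for every model in the class **if and only if** the optimal value is a pointwise limit of continuous functions of the transition probabilities at the accessible states. This criterion holds under strict feasibility. Without strict feasibility, it holds if the length and costs of a return cycle have a moment of some order above one, bounded over all policies. It also holds if all states are accessible and the sum of the costs tends to infinity.

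The criterion can fail, even for irreducible positive recurrent chains with bounded costs and a unique optimal stationary policy. No optimal adaptive policy then exists. Applications are given to finite chains, to competing queues, and to networks in which some policies may be unstable.

Keywords: Constrained Markov decision processes, countable state space, adaptive control, Baire class one.

## INTRODUCTION

In constrained adaptive control, a single policy must meet the constraints and attain the optimal cost of whichever model is the true one. Altman and Shwartz [4, Theorem 5.1] construct such a policy for finite chains under three assumptions: irreducibility under every stationary deterministic policy (A1), strict feasibility (A2′), and uniqueness of the solution of the associated Linear Program (A4); see also [5]. They also treat one countable model, a system of competing queues, by reducing it to finitely many priority rules.

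For finite chains there are now regret bounds which need no uniqueness; see Singh, Gupta and Shroff [16] and Chen, Jain and Luo [8]. Yu, Bae and Lee [17] obtain regret and constraint violation of order $\sqrt T$, up to logarithms, by an efficient algorithm for strictly feasible weakly communicating models.

For countable chains without constraints, Adler and Subramanian [1] bound the Bayesian regret in uniformly ergodic parametric families. Liu, Xie and Modiano [14] use a known stabilizing policy and come within a truncation error of the optimum. Sample complexity under a prescribed drift condition is studied in [18]. Ryabko and Hutter [15] construct self-optimizing policies for countable classes of environments which permit recovery from mistakes, and ask for necessary and sufficient conditions without countability. We know of no earlier necessary and sufficient condition for the constrained problem.

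Our main result, Theorem 3.5, gives such a condition for countable chains. Under the return conditions B1–B2 of Section 1, a class of feasible models admits an optimal adaptive policy exactly when its optimal value is a function of Baire class one. This settles the roles of the assumptions of [4] in that setting. Finiteness and uniqueness can be dropped (Theorem 4.2). Strict feasibility can also be dropped under a moment or growth condition (Theorems 4.3 and 5.2), but not in general (Example 4.1). Whereas the counterexample in [4] concerns certainty equivalence, ours excludes every policy.

Several ideas are borrowed. Sparse probing and the use of cycles come from [4]. Falling back on a reference policy appears in [14], and our return conditions are related to the recovery conditions of [15]. The connection between consistent inference and topology is due to Dembo and Peres [10], following Cover [9]. Example 4.1 adapts to control their observation that a first moment can be insufficient for testing a mean. Lemma 2.3 uses the standard occupation measure argument; see Altman [2] and Borkar [6].

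Section 2 treats a known model. The adaptive policy and the criterion are in Section 3. In Section 4 we exhibit the approximations of the value which the policy needs, and Section 5 contains applications. The Appendix shows limits on weakening our integrability conditions. All results are asymptotic: we claim neither a rate of convergence nor a bound on computation.

## 1. MODEL AND ASSUMPTIONS.

The state $X_t$ lies in a countable set $\mathbf X$, and the action $A_t$ in a finite set $\mathbf A(X_t)$. We label the initial state $0$, so $X_1=0$. A *model* is an array $P=\{P_{xay}\}$ of transition probabilities. A *policy* $u$ draws each action from a law depending on the history. A rule with auxiliary randomization, such as drawing one of countably many policies at time 1, is also regarded as a policy: take the conditional law of its action given the history.

The costs $c=d^0,d^1,\dots,d^K$ are known and nonnegative. Costs bounded below are covered by adding a constant. Put $d=(d^0,\dots,d^K)$, and call $w=1+\sum_{k=0}^K d^k$ the *weight*. Inequalities and limits of vectors are coordinatewise. Define
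$$D_t(P,u)=\frac1t E_P^u\sum_{s=1}^t d(X_s,A_s),\qquad D(P,u)=\limsup_{t\to\infty}D_t(P,u).$$
Let $\tilde D_t$ be defined like $D_t$, with $\min(d^k,t)$ in place of $d^k$. The constrained problem **COP** is
$$\text{minimize } D^0(P,u)\quad\text{subject to}\quad D^k(P,u)\le V_k,\quad 1\le k\le K. \tag{1.1}$$
Its value is $C^*(P)$, and we write $v^*(P)=(C^*(P),V_1,\dots,V_K)$.

A policy is *optimal* for $P$ if $D(P,u)\le v^*(P)$. It is *pathwise optimal* if $\limsup_t t^{-1}\sum_{s\le t}d(X_s,A_s)\le v^*(P)$ a.s. The adaptive problem **ACOP** is *solvable* on a class $\mathcal M$ of models if one policy, which may depend on $\mathcal M$, is optimal for every $P\in\mathcal M$.

A *path* of length $m\ge1$ is a sequence $\gamma=(x_1,a_1,\dots,x_m,a_m,x_{m+1})$ with $x_1=0$. Put $P(\gamma)=\prod_sP_{x_sa_sx_{s+1}}$. Under a policy $u$ the path has probability $u(\gamma)P(\gamma)$, where $u(\gamma)\in[0,1]$ does not depend on $P$. A state is *accessible* if it lies on a path with $P(\gamma)>0$.

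List all paths as $\gamma_1,\gamma_2,\dots$, with repetitions if necessary, so that $\gamma_i$ has length at most $i$. Continuity will refer to the pseudometric
$$\rho(P,Q)=\sum_i2^{-i}|P(\gamma_i)-Q(\gamma_i)|.$$
We have $\rho(P_n,P)\to0$ exactly when $(P_n)_{xay}\to P_{xay}$ for all $a,y$ and all $x$ accessible under $P$. For one direction, write $P_{xay}$ as a ratio of path products. For the other, cut the product $P(\gamma)$ after its first zero factor, if there is one. A function on $\mathcal M$ is of *class one* if it is a pointwise limit of continuous functions on $\mathcal M$.

Fix a known stationary *reference policy* $g_0$. The *block* $(m,u)$, of *horizon* $m$, starts at $0$ and follows $u$ for $m$ steps. It then follows $g_0$ until the first time $t\ge m+1$ with $X_t=0$. That time is not part of the block, and a new block may start there. Let $\tau\ge m$ be the length of the block, $S$ its vector of total costs, and $W$ its total weight.

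**A2:** Some policy satisfies the constraints in (1.1) and has finite cost.

**B1:** The numbers $\epsilon_m(P):=m^{-1}\sup_uE_P^{(m,u)}[W;\,W>4^m]$ are finite and tend to $0$.

Under B1 every block has finite expected weight. Set
$$R_m(P,u)=E_P^{(m,u)}S\big/E_P^{(m,u)}\tau ,$$
and let $\mathcal V(P)$ be the closure of $\{v:\ v\ge R_m(P,u)\text{ for some }m,u\}$.

**B2:** If $t_i\to\infty$ and $\tilde D_{t_i}(P,u_i)\to r\in\mathbb R^{K+1}$ for some policies $u_i$, then $r\in\mathcal V(P)$.

Thus B1 makes exponentially expensive returns negligible, and B2 says that nothing is lost by returning to $0$ from time to time. A model satisfying A2, B1 and B2 is called *admissible*. Conditions B1–B2 are verified in Lemma 2.2 and Section 5.

Two further conditions are used only where stated.

**A2′:** Some policy with finite cost satisfies all the constraints strictly.

**B3:** For some $p>1$ and $b<\infty$, depending on $P$, we have $\sup_uE_P^{(m,u)}W^p\le bm^b$ for all $m$.

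Note that B3 implies B1.

## 2. THE NON-ADAPTIVE CASE

### 2.1 Blocks with a long horizon.

**Lemma 2.1:** *Under B1, for each $v\in\mathcal V(P)$ there are policies $u_m$ with $R_m(P,u_m)\le v+o(1)$ as $m\to\infty$.*

**Proof:** By a diagonal argument it suffices to treat $v=R_l(P,u)$. Let $u'$ repeat the block $(l,u)$. The block $(m,u')$ is then a string of short blocks, and one which starts at time $s\le m$ is of type $(\min\{l,m+1-s\},u)$. Let $\nu_m$ be their expected number. At most $l-1$ of them differ from $(l,u)$, and the blocks $(1,u),\dots,(l,u)$ have finite expected weights. Hence
$$E^{(m,u')}S=\nu_mE^{(l,u)}S+O(1),\qquad E^{(m,u')}\tau=\nu_mE^{(l,u)}\tau+O(1).$$
Since $E^{(m,u')}\tau\ge m$, we have $\nu_m\to\infty$, and so $R_m(P,u')\to v$. $\square$

A *cycle* runs from a visit to $0$ up to, but excluding, the next visit. Let $U$ be the weight of the first cycle, and put $\psi(L)=\sup_uE_P^u[U;\,U>L]$. We say that $P$ has *uniformly integrable cycles* if $\psi(L)\to0$ as $L\to\infty$.

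**Lemma 2.2:** *In the block $(m,u)$, let $Y$ be the weight incurred after time $m$, plus $\sum_{s\le m}w(X_s,A_s)1\{w(X_s,A_s)>m\}$. If $\sup_uE^{(m,u)}Y$ is finite for each $m$ and is $o(m)$, then B1 and B2 hold. This is the case if $P$ has uniformly integrable cycles.*

**Proof:** We have $W\le m^2+Y$ and $4^m\ge2m^2$. Thus $W1\{W>4^m\}\le2Y$, which gives B1. Also $R_m(P,u)\le\tilde D_m(P,u)+m^{-1}EY$, which gives B2.

Under any policy, at most $m$ cycles start during $[1,m]$. Given its past, each is distributed as the first cycle under some policy. The period from $m+1$ until the first time $t\ge m+1$ with $X_t=0$ is empty or lies in one of these cycles. Its expected weight is therefore at most
$$\sqrt m+m\psi(\sqrt m). \tag{2.1}$$
Similarly, the second part of $Y$ has expectation at most $m\psi(m)$. $\square$

### 2.2 A Linear Program for growing costs.

Call $w$ *norm-like* if $\{(x,a):w(x,a)\le L\}$ is finite for each $L$. This is automatic when $\mathbf X$ is finite. Let $Z(P)$ be the set of probability measures $z$ on pairs $(x,a)$ with $x$ accessible, such that $z\cdot w<\infty$ and
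$$z(y):=\sum_az(y,a)=\sum_{x,a}z(x,a)P_{xay}\qquad\text{for all }y. \tag{2.2}$$

A *trial* of a path $\gamma$ is the following block. Its horizon is the length of $\gamma$. Its policy plays the actions of $\gamma$ while the states agree with $\gamma$, and follows $g_0$ after a disagreement. The trial *succeeds* if the whole of $\gamma$ is observed, which has probability $P(\gamma)$.

For $z\in Z(P)$ and a nonempty finite set $F$ of states of positive $z$-mass, define a policy $u_F$. Draw $x\in F$ with probability $z(x)/z(F)$. Unless $x=0$, repeat trials of a fixed path to $x$ of positive probability until one succeeds. On thus reaching $x$, switch permanently to the stationary policy $z(y,a)/z(y)$.

**Lemma 2.3:** *Assume B1, and let $w$ be norm-like.*

*(i) If $t_i\to\infty$ and $\tilde D_{t_i}(P,u_i)\to r\in\mathbb R^{K+1}$, then $r\ge z\cdot d$ for some $z\in Z(P)$.*

*(ii) For $z$ and $F$ as above, $D_t(P,u_F)\le z\cdot d/z(F)+O(1/t)$. If B2 also holds, then $z\cdot d\in\mathcal V(P)$.*

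**Proof:** Let $z_i$ be the expected state-action frequencies of $u_i$ over $[1,t_i]$. The numbers $z_i\cdot\min(w,t_i)$ are bounded. Since $w$ is norm-like, a subsequence converges in total variation to a probability measure $z$. Each $z_i$ satisfies (2.2) up to $1/t_i$, so $z$ satisfies it exactly. Fatou's lemma gives (i).

Under $u_F$, the expected cost before the switch is finite by B1 and Wald's identity. At the switch the law of the state is at most $z/z(F)$, and by (2.2) this bound persists. This proves the inequality in (ii). By B2, $z\cdot d/z(F)\in\mathcal V(P)$. Now let $z(F)\uparrow1$. $\square$

## 3. THE ADAPTIVE CASE: THE CRITERION.

### 3.1 Quantities which can be estimated.

With unbounded costs or return times, $R_m(P,u)$ need not be continuous in $P$. We replace it by
$$\tilde R_m(P,u)=\frac{E_P^{(m,u)}[S;\,W\le4^m]}{E_P^{(m,u)}\min(\tau,4^m)}.$$
The denominator is at least $m$. Truncation lowers the denominator, and each coordinate of the numerator, by at most $m\epsilon_m$. Hence under B1
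$$R_m-\epsilon_m\le\tilde R_m\le(1+\epsilon_m)R_m. \tag{3.1}$$

**Lemma 3.1:** *For fixed $m$, the functions $\tilde D_m(\cdot,u)$ and $\tilde R_m(\cdot,u)$ are continuous at every model $P$, uniformly in $u$.*

**Proof:** The expectations involved are of bounded functions of the first $t=4^m$ transitions. Fix $\eta>0$. For each $(x,a)$, retain a finite set of successors of $P$-probability at least $1-\eta/t$. Since the action sets are finite, the paths of length $t$ using only retained transitions form a finite set $\Gamma$. It has $P$-probability at least $1-\eta$ under every policy. Summing over paths of length $t$,
$$\sum_\gamma u(\gamma)|P(\gamma)-Q(\gamma)|=2\sum_\gamma u(\gamma)(P(\gamma)-Q(\gamma))^+\le2\eta+2\sum_{\gamma\in\Gamma}|P(\gamma)-Q(\gamma)|.$$
The last sum does not involve $u$ and tends to $0$ with $\rho(P,Q)$. $\square$

### 3.2 The adaptive policy.

The following algorithm takes as input a class $\mathcal M$ and continuous functions $f_m:\mathcal M\to\mathbb R^{K+1}$. It aims at their limit, and lengthens the horizon only as fast as the data allow.

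**Algorithm 3.2:** In round $n=1,2,\dots$:

1. For each $i\le n$, perform $n^3$ trials of $\gamma_i$. Let $\hat p_i$ be the fraction which succeed.
2. Set $\mathcal C_n=\{Q\in\mathcal M:\ |Q(\gamma_i)-\hat p_i|\le n^{-1/2}\text{ for all }i\le n\}$.
3. Let $m_n$ be the largest $m\le n$ such that each coordinate of $f_m$, and of $\tilde R_m(\cdot,u)$ for every $u$, has oscillation at most $1/m$ on $\mathcal C_n$. Pick $Q\in\mathcal C_n$, and choose $u_n$ to minimize $\Phi_{m_n}(Q,\cdot)$ within $1/m_n$, where
$$\Phi_m(Q,u)=\max_{0\le k\le K}\{\tilde R^k_m(Q,u)-f^k_m(Q)\}.$$
If $\mathcal C_n$ is empty or no $m$ qualifies, set $(m_n,u_n)=(1,g_0)$.
4. Run the block $(m_n,u_n)$ a total of $16^n$ times.

The data in Step 1 take finitely many values in each round, so the choices raise no question of measurability. Denote the resulting policy by $\mu$.

**Theorem 3.3:** *Let $P\in\mathcal M$ satisfy B1, and suppose that $f_m(P)\to v\in\mathcal V(P)$. Then $D(P,\mu)\le v$. If $P$ satisfies B3, then also $\limsup_t t^{-1}\sum_{s\le t}d(X_s,A_s)\le v$ a.s.*

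**Proof:** We first examine the selected blocks. Let $G_n=\{P\in\mathcal C_n\}$. Hoeffding's inequality gives
$$\Pr(G_n^c)\le2ne^{-2n^2}. \tag{3.2}$$
On $G_n$, every $Q\in\mathcal C_n$ satisfies $\rho(P,Q)\le2n^{-1/2}+2^{-n}$. By Lemma 3.1 and the continuity of $f_m$, each fixed $m$ therefore qualifies in Step 3, on $G_n$, for all $n$ beyond a deterministic threshold.

For such $n$, on $G_n$ and with $m=m_n$, we have $|\Phi_m(P,u)-\Phi_m(Q,u)|\le2/m$ for all $u$. Thus
$$\Phi_m(P,u_n)\le\inf_u\Phi_m(P,u)+5/m.$$
By Lemma 2.1 and (3.1), $\limsup_m\inf_u\Phi_m(P,u)\le0$. Using (3.1) again, we obtain deterministic numbers $\alpha_n\to0$ such that, for all large $n$,
$$R_{m_n}(P,u_n)\le v+\alpha_n\quad\text{and}\quad\epsilon_{m_n}\le\alpha_n\qquad\text{on }G_n. \tag{3.3}$$

Next we pass from blocks to time averages. Fix $k$ and $\theta>0$, and put $\beta=v^k+\theta>0$. Number all blocks consecutively, trials included. Let $l_j,\tau_j,S_j,W_j$ be the horizon, length, costs and weight of block $j$, and let $\mathcal F_{j-1}$ be the history at its start. Define
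$$Z_j=W_j1\{W_j>4^{l_j}\},\qquad\xi_j=S_j^k-\beta\tau_j+\beta Z_j,\qquad e_j=E[\xi_j\mid\mathcal F_{j-1}].$$

Let $N=N(t)\le t$ be the index of the block containing time $t$. Its round is at most $n(t):=1+\log_{16}t$, so $\tau_N\le4\sqrt t+Z_N$. Since $\sum_{j\le N}\tau_j\le t+\tau_N$ and the costs are nonnegative,
$$\sum_{s\le t}d^k(X_s,A_s)\le\sum_{j\le N}S_j^k\le\beta(t+4\sqrt t)+\sum_{j\le N}e_j+\sum_{j\le N}(\xi_j-e_j). \tag{3.4}$$

Consider a block in Step 4 of round $n$. There is a deterministic $n_0$ such that for $n\ge n_0$, on $G_n$, (3.3) yields
$$e_j\le(\alpha_n-\theta+\beta\alpha_n)\,E[\tau_j\mid\mathcal F_{j-1}]\le0.$$
For an arbitrary block of round $n$, B1 gives $E[\,|\xi_j|\mid\mathcal F_{j-1}]\le L4^n$, with $L$ independent of $j$ and $n$. There are at most $n^5$ trials in the first $n$ rounds. Consequently
$$\sum_{j\le N}e_j\le4L\,n(t)^5\sqrt t+H,\qquad H:=L\sum_n64^n1\{n<n_0\text{ or }G_n\text{ fails}\}, \tag{3.5}$$
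and $EH<\infty$ by (3.2).

Since $N\le t$ and $\{N\ge j\}\in\mathcal F_{j-1}$, the last sum in (3.4) has mean zero. Hence $D^k(P,\mu)\le v^k+\theta$, and $\theta$ is arbitrary.

Under B3 we may take $p\le2$. As $l_j\le1+\log_{16}j$ and $|\xi_j|\le(1+2\beta)W_j$, we have $\sum_jj^{-p}E|\xi_j-e_j|^p<\infty$. By Chow's strong law [13, Theorem 2.18], martingale differences with this property satisfy $\sum_{j\le J}(\xi_j-e_j)=o(J)$ a.s. The pathwise claim now follows from (3.4) and (3.5). $\square$

### 3.3 Necessity and sufficiency.

**Lemma 3.4:** *If $P$ is admissible, then COP has an optimal policy and*
$$C^*(P)=\min\{v^0:\ (v^0,V_1,\dots,V_K)\in\mathcal V(P)\}. \tag{3.6}$$
*If in addition $w$ is norm-like, then*
$$C^*(P)=\min\{z\cdot c:\ z\in Z(P),\ z\cdot d^k\le V_k\text{ for }1\le k\le K\}. \tag{3.7}$$

**Proof:** Let $u$ be feasible with finite cost. Applying B2 to a limit point of $\tilde D_t(P,u)$ shows that $(D^0(P,u),V_1,\dots,V_K)\in\mathcal V(P)$. Since this set is closed, it contains $v^*(P)$. Conversely, let $v\in\mathcal V(P)$. Theorem 3.3 with $\mathcal M=\{P\}$ and $f_m\equiv v$ gives a policy with $D\le v$. This proves (3.6) and the existence of an optimal policy.

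Lemma 2.3(i), applied to that policy, gives $z\in Z(P)$ with $z\cdot d\le v^*(P)$. By Lemma 2.3(ii) and (3.6), no feasible $z$ has cost below $C^*(P)$. $\square$

**Theorem 3.5:** *Let $\mathcal M$ be any class of admissible models. Then ACOP is solvable on $\mathcal M$ if and only if $C^*$ is of class one on $\mathcal M$.*

*If $\phi_m$ are continuous and converge pointwise to $C^*$, then Algorithm 3.2 with $f_m=(\phi_m,V_1,\dots,V_K)$ is optimal for every $P\in\mathcal M$. It is also pathwise optimal for every $P\in\mathcal M$ satisfying B3.*

**Proof:** Sufficiency and the claims about the algorithm follow from Theorem 3.3, since $v^*(P)\in\mathcal V(P)$.

Suppose that $u$ is optimal throughout $\mathcal M$. The functions $\phi_t(P)=\tilde D^0_t(P,u)$ are continuous by Lemma 3.1. Fix $P\in\mathcal M$. Since $0\le\tilde D_t\le D_t$, the sequence $\tilde D_t(P,u)$ is bounded, and each of its limit points $r$ satisfies $r\le v^*(P)$. By B2, $r\in\mathcal V(P)$, so (3.6) forces $r^0=C^*(P)$. Hence $\phi_t(P)\to C^*(P)$. $\square$

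## 4. THE CONTROL LAWS

By Theorem 3.5, designing a control law amounts to approximating the single function $C^*$. We first show that this may be impossible.

**Example 4.1:** Let $\mathbf X=\mathbb Z$. From $x\ne0$ the chain moves one step toward $0$. At $0$ there are two actions. Action $a$ draws the next state from a fixed symmetric law $q$ with full support and finite first moment. Action $a'$ draws it from an unknown law $p$. Let $\mathcal M$ consist of all $p$ with full support and finite first moment, and write $\bar p$ for the mean of $p$.

Take $c(0,a)=1$ and $c=0$ elsewhere. There is one constraint, with $d^1=1+\operatorname{sign}(x)$ and $V_1=1$.

Every model is feasible and has uniformly integrable cycles, so it is admissible. Under each stationary policy the chain is irreducible and positive recurrent. The two actions, used exclusively, give the cost vectors
$$(\theta,1)\quad\text{and}\quad\Big(0,\ 1+\frac{\bar p}{1+\sum_y|y|p(y)}\Big),\qquad\text{where }\theta=\frac1{1+\sum_y|y|q(y)}.$$
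By Wald's identity every $R_m(P,u)$ lies on the segment joining these vectors. Hence (3.6) gives
$$C^*(p)=\theta\cdot1\{\bar p>0\}.$$
In each model the optimal stationary policy is unique. We claim that **ACOP is not solvable on $\mathcal M$.**

Otherwise there are continuous $\phi_m\to C^*$. The sets
$$F_N=\{p\in\mathcal M:\ \phi_m(p)\le\theta/2\text{ for all }m\ge N\}$$
are closed in $\mathcal M$ under pointwise convergence, and their union is $\{\bar p\le0\}$.

Equip $\mathcal M_0=\{p\in\mathcal M:\bar p=0\}$ with the norm $\|p\|=\sum_y(1+|y|)|p(y)|$. It is a nonempty $G_\delta$ subset of a Banach space. By Baire's theorem, some $F_N$ contains a relative ball of $\mathcal M_0$, with center $p_0$ say. For $0<\eta<1/2$ and $j\ge1$, let
$$p_j=(1-\eta-\eta/j)\,p_0+\eta\,1_{\{1\}}+(\eta/j)\,1_{\{-j\}}.$$
Then $p_j\in\mathcal M_0$ and $\|p_j-p_0\|\le\eta(2\|p_0\|+4)$. For small $\eta$, all $p_j$ therefore lie in $F_N$. So does their pointwise limit $(1-\eta)p_0+\eta1_{\{1\}}\in\mathcal M$. But its mean is $\eta>0$, a contradiction. $\square$

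We now give two constructions which succeed. Fix any positive sequence $\delta_t\to0$, however slow. Call an admissible model *$\delta$-regular* if there are policies $u_t$ with
$$\limsup_tD^0_t(P,u_t)\le C^*(P),\qquad D_t^k(P,u_t)\le V_k+O(\delta_t),\quad1\le k\le K.$$
These policies and the implied constants may depend on $P$. Regularity is thus a property of the non-adaptive problem.

**Theorem 4.2:** *ACOP is solvable on the class of all $\delta$-regular admissible models, using*
$$\phi_t(P)=\inf_u\Big\{\tilde D^0_t(P,u)+\delta_t^{-1/2}\sum_{k=1}^K\big(\tilde D_t^k(P,u)-V_k\big)^+\Big\}.$$
*This class contains every admissible model satisfying A2′. If $K=0$, it contains every admissible model.*

**Proof:** Each $\phi_t$ is continuous by Lemma 3.1. Substituting $u_t$ shows that $\limsup_t\phi_t(P)\le C^*(P)$.

Take policies within $1/t$ of the infimum, along a subsequence realizing $\liminf_t\phi_t(P)$. Their vectors $\tilde D_t$ are bounded. Any limit point $r$ satisfies $r^0\le\liminf_t\phi_t(P)$ and, since $\delta_t^{-1/2}\to\infty$, also $r^k\le V_k$ for $k\ge1$. By B2 and (3.6), $r^0\ge C^*(P)$. Thus $\phi_t\to C^*$, and Theorem 3.5 applies.

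Let $u'$ be as in A2′. At time 1, choose $u'$ with probability $\eta$ and an optimal policy otherwise. For all large $t$ this gives $D^k_t\le V_k$ for $k\ge1$, and $D_t^0\le C^*(P)+\eta(D^0(P,u')+1)$. Letting $\eta$ decrease slowly enough with $t$ proves regularity. For $K=0$, A2′ reduces to A2. $\square$

**Theorem 4.3:** *If $w$ is norm-like, then ACOP is solvable on the class $\mathcal M$ of all admissible models in which every state is accessible, using*
$$\phi_m(P)=\inf_{Q\in\mathcal M}\{C^*(Q)+m\rho(P,Q)\}.$$

**Proof:** The functions $\phi_m$ are Lipschitz. Since $C^*\ge0$, they increase to $C^*$ provided that $C^*$ is lower semicontinuous.

Let $P_n\to P$ in $\mathcal M$, with $C^*(P_n)\to C<\infty$. All transition probabilities then converge. Let $z_n$ solve (3.7) for $P_n$. The numbers $z_n\cdot w$ are bounded, so a subsequence converges in total variation to a probability measure $z$. Equation (2.2) passes to the limit, and Fatou's lemma gives $z\cdot d\le(C,V_1,\dots,V_K)$. By (3.7), $C^*(P)\le C$. $\square$

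## 5. APPLICATIONS.

### 5.1 The finite ACOP

Let $\mathbf X$ be finite and let $g_0$ choose actions uniformly. Call $P$ *communicating* if the chain is irreducible under $g_0$; this is weaker than A1. Hitting times under $g_0$ then have geometric tails, so B3 holds, and B2 follows from Lemma 2.2.

Theorem 4.3 already solves ACOP here. The Action Time Sharing policy of [4, Theorem 5.1] has the further property that its action frequencies converge. This too can be had without A2′ or A4.

**Theorem 5.1:** *Let $\mathbf X$ be finite. There is one policy under which, for every communicating model satisfying A2, the state-action frequencies converge a.s. to the solution $z^*(P)$ of (3.7) with least Euclidean norm. This policy is optimal and pathwise optimal for all these models.*

**Proof:** For a probability vector $z$, let $\Delta(P,z)$ be the sum of the absolute errors in (2.2) and of the numbers $(z\cdot d^k-V_k)^+$, $k\ge1$. Let $z_m(P)$ minimize
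$$z\cdot c+m\Delta(P,z)+|z|^2/m$$
over probability vectors. The minimizer is unique by strict convexity, hence continuous in $P$ by compactness.

Linear Programming duality gives $\lambda=\lambda(P)$ such that $z\cdot c+\lambda\Delta(P,z)\ge C^*(P)$ for all probability vectors $z$. Comparison with $z^*$ yields
$$(m-\lambda)\Delta(P,z_m)+|z_m|^2/m\le|z^*|^2/m,\qquad z_m\cdot c\le C^*(P)+1/m.$$
Every limit point of $z_m$ is therefore an optimal solution of norm at most $|z^*|$. Hence $z_m\to z^*$.

Apply Theorem 3.3 with the indicators of the state-action pairs as costs, and with $f_m=z_m$. Lemma 2.3(ii) shows that $z^*\in\mathcal V(P)$ for these costs. Each frequency thus has upper limit at most $z^*(x,a)$ a.s. The frequencies and $z^*$ both sum to one, so the frequencies converge to $z^*$. Bounded convergence gives optimality in expectation. $\square$

Under A1 every state has positive $z^*$-mass. The conditional action frequencies then converge, so this is an optimal Action Time Sharing policy in the sense of [4].

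### 5.2 Recurrent countable chains

In this subsection and the next, $\mu^*$ denotes the policy of Theorem 4.2 with $\delta_t=1/\log(t+1)$.

**Theorem 5.2:** *The policy $\mu^*$ is optimal for every model which satisfies A2 and one of the following:*

*(a) the cycles are uniformly integrable and A2′ holds;*

*(b) $\sup_uE_P^uU^p<\infty$ for some $p>1$.*

*In case (b) it is also pathwise optimal.*

The policy does not use $p$ or the moment bound. By Example 4.1, deleting A2′ from (a) would make the statement false, whatever policy were used.

**Proof:** Case (a) follows from Lemma 2.2 and Theorem 4.2. In case (b) the cycles are uniformly integrable, so $P$ is admissible. A block of horizon $m$ consists of at most $m$ cycles, so Minkowski's inequality gives B3. It remains to prove regularity.

Let $u$ be optimal and fix $m$. Cut the trajectory of $u$ into consecutive stretches. Each starts at $0$, lasts $m$ steps, and then continues until the state is $0$. By (2.1), the conditional expected length of a stretch is at most $m(1+\eta_m)$, where
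$$\eta_m=m^{-1/2}+\psi(\sqrt m)=O\big(m^{-1/2}+m^{-(p-1)/2}\big).$$
If $\nu$ is the expected number of stretches begun by time $t$, then $t\le\nu m(1+\eta_m)$.

Given the past, the first $m$ steps of each such stretch follow some policy. Mix these policies, with weights equal to the probabilities of the corresponding pasts divided by $\nu$. Since costs are nonnegative, the resulting policy $u'$ satisfies
$$\nu m\,D_m(P,u')\le(t+m)D_{t+m}(P,u).$$
Taking $t$ large gives $D_m(P,u')\le(1+\eta_m)(v^*(P)+1/m)\le v^*(P)+O(\delta_m)$. $\square$

### 5.3 Competing queues

Consider the $J$ queues of [4, Section 5.2], initially empty. In each slot the server picks a nonempty queue $j$, if there is one, and completes a service there with probability $\mu_j$. The arrival vectors are i.i.d., with means $\lambda_j$. All costs are linear in the queue lengths, with nonnegative coefficients. The arrival law and the $\mu_j$ are unknown, and $g_0$ is any priority rule. The next result removes A2′ and uniqueness from [4, Theorem 5.3].

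**Theorem 5.3:** *The policy $\mu^*$ is optimal whenever the arrivals have finite second moments, $\sum_j\lambda_j/\mu_j<1$, and COP is feasible.*

**Proof:** Assign each customer its geometric service requirement on arrival, and let $T_s$ be the work arriving in slot $s$. Since the server does not idle, the length of the first cycle is
$$\sigma=\min\Big\{n:\ \sum_{s\le n}(1-T_s)>0\Big\}$$
under every policy. For a random walk with positive drift and finite variance, this passage time has a finite second moment [12, Chapter 3]. At most one customer leaves per slot, so the queue lengths during the cycle are at most $\sigma$. Thus $U\le\mathrm{const}\cdot\sigma^2$, and the cycles are uniformly integrable.

We use the following result of [3], recalled in [4, Lemma 5.2]. Under the present assumptions there is a probability vector $\alpha$ on the $J!$ priority rules $g_i$ with $\sum_i\alpha_iD(P,g_i)\le v^*(P)$.

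A priority rule preserves the coordinatewise order of two systems driven by the same arrivals and service coins. Indeed, if queue $j$ has the same length in both and the larger system serves it, then so does the smaller. Comparing the empty initial state with a stationary one gives $D_t(P,g_i)\le D(P,g_i)$ for all $t$. Choosing $g_i$ with probability $\alpha_i$ at time 1 therefore gives $D_t\le v^*(P)$ for all $t$. The model is regular, and Theorem 4.2 applies. $\square$

### 5.4 Networks with unstable policies

Let $\mathbf X=\mathbb Z_+^J$ with the $\ell^1$ norm. Suppose that $w(x,a)$ lies between two positive multiples of $1+|x|$. Let $\sigma$ now be the number of steps needed to reach $0$. In the next theorem stability is required of $g_0$ alone.

**Theorem 5.4:** *There is one policy which is optimal and pathwise optimal for every model such that A2 holds, every state is accessible, and for some $b=b(P)$:*

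*(a) every transition has size at most $b$;*

*(b) $E^{g_0}_P[\sigma^3\mid X_1=x]\le b(1+|x|)^3$ for all $x$.*

**Proof:** By Theorems 3.5 and 4.3 it suffices to verify B3 and B2. In a block of horizon $m$ we have $|X_{m+1}|\le bm$, so $E\tau^3=O(m^3)$ uniformly in $u$. Also $W\le\mathrm{const}\cdot\tau^2$. Hence B3 holds with $p=3/2$.

By Lemma 2.3(i), B2 will follow if $z\cdot d\in\mathcal V(P)$ for every $z\in Z(P)$. Consider the block $(m,u_F)$. By (a) and (b), the expected weight of the return from $x$ is $O(1+|x|^2)$. We claim that $E|X_{m+1}|^2=o(m)$.

Let $T$ be the time at which $u_F$ switches. It has a finite second moment, since the trial lengths do and their number is geometric. The event $\{T>m+1\}$ contributes at most $b^2ET^2$ to $E|X_{m+1}|^2$.

Under the stationary policy defined by $z$, the probability of going from $x\in F$ to $y$ in any given number of steps is at most $z(y)/z(x)$. The event $\{T\le m+1\}$ therefore contributes at most
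$$\frac1{\min_{x\in F}z(x)}\sum_yz(y)\,|y|\min(|y|,bm).$$
This is $o(m)$ by dominated convergence, and the claim follows.

Combining the claim with the inequality in Lemma 2.3(ii) gives $R_m(P,u_F)\le z\cdot d/z(F)+o(1)$. Let $m\to\infty$ and then $z(F)\uparrow1$. $\square$

## APPENDIX

We show that Theorem 4.2 fails if B1 is weakened to boundedness of $\epsilon_m$, and that B3 cannot be omitted from the pathwise statements. The construction is related to the example of Fisher and Ross [11]. A gap between expected and pathwise criteria for a known model was exhibited by Cavazos-Cadena, Montes-de-Oca and Sladký [7].

**Proposition A.1:** *There are classes of models with bounded costs and $K=0$ having the following properties.*

*(i) Each model satisfies B2 and $\sup_m\epsilon_m<\infty$, and the mean cycle length is bounded over all models and policies. No policy is optimal throughout the class.*

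*(ii) Each model has uniformly integrable cycles. No policy is pathwise optimal throughout the class.*

**Proof:** *The models.* Put $\kappa_n=4$ for (i) and $\kappa_n=1/n$ for (ii). The states are $0$, the *levels* $1,2,\dots$, and the *delay states* $1',2',\dots$. The chain moves from $0$ to $1$, and from $i'$ to $(i-1)'$, where $0'=0$. At level $n$ there are two actions:

- *Go* leads to $n+1$ or $0$, each with probability $1/2$.
- *Stop* leads to the delay state $L_n'$ with probability $q_n$, and otherwise to $0$.

A stop at level $n$ costs $-4^{-n}$, each delay step costs $2$, and all other steps are free. Adding $1/4$ makes the costs nonnegative. The reference policy never stops, so $C^*\le0$.

A model is specified by $N\in\{1,2,\dots,\infty\}$ and integers $L_n\ge2^n\kappa_n$ for $n<N$. We set $q_n=2^n\kappa_n/L_n$ for $n<N$, and $q_n=0$ otherwise.

Under any policy, a cycle stops at level $n$ with probability $\pi_n2^{1-n}$ for some $\pi_n\ge0$ with $\sum_n\pi_n\le1$. Its part outside the delay states has geometric tails and mean at most $3$. Delays from levels above $n$ contribute at most $2\sup_{i>n}\kappa_i$ to its mean length. Hence the mean cycle length and $\epsilon_m$ are bounded. The cycles are uniformly integrable in case (ii), and also whenever $N<\infty$.

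A stop at a level $i<N$, together with its possible delay, has positive conditional mean cost. When $N=\infty$, the expected cost up to time $t$ is therefore at least $-4^{-n}t-O(1)$ for each fixed $n$, uniformly over policies. Since blocks which never stop have zero cost, B2 holds in this case too.

*An optimal policy must stop often.* Consider a model with $N=n$, and let $\Theta_t$ be $2^n/t$ times the number of stops at level $n$ up to time $t$. Each cycle lasts at least two steps. By the strong law for bounded martingale differences, at most $(2^{-i}+o(1))t$ cycles reach level $i$ by time $t$, a.s. By the same law, the levels below $n$ and their delays contribute at least $-o(t)$ to the cost. Thus a.s.
$$\limsup_t\Theta_t\le1,\qquad\frac1t\sum_{s\le t}c(X_s,A_s)\ge-8^{-n}\Big(\Theta_t+\frac18\Big)-o(1),$$
and all terms are bounded.

Stopping exactly at level $n$ shows that $C^*\le-\frac23\,8^{-n}$. An optimal policy must therefore have $\liminf_tE\Theta_t\ge13/24$. Since
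$$E\Theta_t\le\tfrac14+\tfrac34\Pr(\Theta_t\ge\tfrac14)+o(1),$$
it has $\Pr(\Theta_t\ge1/4)\ge1/3$ for all large $t$. Similarly, a pathwise optimal policy has $\Pr(\Theta_t\ge1/4)\to1$.

*A model on which the policy fails.* Suppose that $u$ is optimal in case (i), or pathwise optimal in case (ii), throughout the class. Put $L_0=1$. Given $L_1,\dots,L_{n-1}$, let $P^n$ be the corresponding model with $N=n$. Choose $L_n>L_{n-1}$ so large that:

- $q_n:=2^n\kappa_n/L_n\le2^{-n}/L_{n-1}$;
- the event $H_n=\{\Theta_{L_n}\ge1/4\}$ for the $P^n$ process has probability at least $1/3$ in case (i), and at least $1-2^{-n}$ in case (ii).

Let $P^\infty$ be the model which uses all these $L_n$.

Run $u$ in all these models with common random inputs. An independent coin, with heads probability $q_i$, decides whether the $j$th stop at level $i$ causes a delay. The $P^n$ process ignores the coins of levels $i\ge n$.

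Let $E_n$ be the event that one of the first $\lceil2^{-n}L_n/4\rceil$ coins of level $n$ is heads. These events are independent, $E_n$ is independent of $H_n$, and $\Pr(E_n)\ge1-e^{-\kappa_n/4}$. Let $J_n$ be the event that one of the first $L_n$ coins of some level above $n$ is heads. Then $\Pr(J_n)\le2^{-n}$.

On $(E_n\cap H_n)\setminus J_n$, the $P^\infty$ process agrees with the $P^n$ process until a stop, made by time $L_n$, causes a delay of length $L_n$. Its average cost at time $2L_n$ is then at least $1-1/8$. On every trajectory that average is at least $-1/8$.

In case (i) it follows that
$$D^0(P^\infty,u)\ge\frac{1-e^{-1}}3-\frac18>0\ge C^*(P^\infty),$$
a contradiction. In case (ii), the Borel–Cantelli lemmas show that a.s. $E_n$ occurs infinitely often, while $H_n^c$ and $J_n$ occur finitely often. The upper limit of the pathwise average cost is then at least $7/8$, again a contradiction. $\square$
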